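# Minimax Delay for Quickest Detection of One of Many Weakly Dependent Changes, with Switching Costs and Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection when the change is one of $M$ candidates, the signal is observed through finitely many actions, and switching between actions is costly. The fusion center may redirect the sensors at an average rate $R$. The case $R=0$ gives open-loop policies with arbitrary memory, and $R=1$ gives all observation-dependent policies. We approximate Lorden's minimax delay by an explicit quantity $\Phi$, computable by convex programming, uniformly in $M$, the number of actions, $R$ and the average run length $\gamma$. We assume bounds on the information per observation, weak dependence between the candidates' likelihood ratios, a cost budget above the least feasible one, and $\gamma$ at least a constant multiple of $1+\Phi$. The error is $\varepsilon\Phi$ plus two explicit terms, neither of which can be removed. When these terms are negligible, the formula is exact to first order. This covers fixed models with finite second moments, and also large networks in which the delay is of larger order than $\log\gamma$ and depends on the cost budget even under unlimited feedback. The proof shows that feedback cannot help until open-loop sampling has reduced the candidates to about as many as the fusion center has commands.

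## I. Introduction

In quickest change detection (QCD), the law of a data stream changes at an unknown time. An alarm should follow as soon as possible, while the average run length (ARL) to a false alarm stays above a level $\gamma$ [2], [3].

In a sensor network, the observer usually sees only a part of the signal, selected by an action. Lau and Tay [1] attached a cost to each pair of consecutive actions and constrained the average observation-switching cost (AOSC). For open-loop policies with a finite window, they reduced policy design to a max–min program over the frequencies of action pairs. They also proposed an observation-dependent policy, which follows the open-loop design until a statistic crosses a threshold and then turns to the most informative action. They left open the delay under observation-dependent sampling and under infinite windows.

For a fixed model and $\gamma\to\infty$, feedback makes the design problem disappear. The change is located in negligible time, and the delay is $(\log\gamma)/I$, where $I$ is the divergence under the best action [6]. This can be far from the truth in the large networks that motivate sampling constraints.

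For example, take $M$ independent sensors on a ring, of which at most $\sqrt M$ adjacent ones can be read at a time. Let the budget $\alpha\le1$ pay for $\alpha\sqrt M$ readings per step, and let $\gamma=M^2$. The fixed-model formula gives $2(\log M)/I$ for every $\alpha$. We show that the minimax delay is asymptotic to $\sqrt M(\log M)/(2\alpha I)$, and that the best open-loop policy is only five times slower. This paper gives the general formula behind the example.

### A. Related Work

One line of work, which goes back to Chernoff [4], treats controlled sensing without costs. Xu, Mei and Moustakides [8] sample one stream at a time. Gopalan, Lakshminarayanan and Saligrama [5] allow general actions, and their bounds match up to a constant factor at low false alarm rates. Veeravalli, Fellouris and Moustakides [6] prove first-order optimality for fixed finite models, and Huang et al. [7] give simpler multichannel procedures. The lower bounds in [5]–[7] are those of an oracle that knows which change will occur, so they do not include the time needed to locate it.

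A second line constrains the cost of observations before the change [1], [9], [10], again for fixed models. A third lets the number of streams grow but observes all of them [11]; see [12] for a survey. The value of feedback has been studied in decentralized detection [13] and in sequential evaluation [14]. We know of no earlier first-order characterization for general action sets that is uniform in the size of the model, even without costs.

Several ingredients are borrowed. The two-stage architecture and the description of designs by pair frequencies come from [1]. Confirmation in stages is also used in [16], candidate-dependent thresholds in [15], and repeated one-sided tests in [2], [3]. Lemma 3 below is in the spirit of the hide-and-seek bound of Shamir [17] and the selection-bias bound of Russo and Zou [18].

### B. Our Contributions

The results hold under the moment and weak dependence assumptions of Section II, for budgets above the least feasible one and for $\gamma$ large compared with the delay.

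1. We determine the minimax delay up to a factor $1\pm\varepsilon$ and two explicit additive terms, with constants that do not depend on the size of the model (Theorem 1).
2. We prove a lower bound for every policy that accounts for the time spent locating the change (Proposition 1).
3. We construct a two-stage policy that attains the upper bound in Theorem 1. Its first stage has window size one (Proposition 2).
4. We deduce the exact first-order delay at every feedback rate for fixed models and for a class of large balanced networks (Corollaries 1 and 2).
5. For independent identical streams, unit switching costs, unlimited feedback and small budgets, we determine the delay up to a constant factor, provided the fractional covering number of the actions is at least two (Corollary 3).

Section II formulates the problem, and Section III states the main theorem. Sections IV and V give the lower bound and the policy. Section VI contains applications, and Section VII concludes. Most proofs are in the appendices.

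*Notations:* Logarithms are natural, $x^+=\max(x,0)$, and $U^{1:t}=(U_1,\dots,U_t)$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$, $H$ for entropy, and $f\sim g$ for $f/g\to1$.

## II. Problem Formulation: Quickest Change Detection with Switching and Feedback Constraints

Let $\mathcal A$ be a finite set of actions. Given the past and the action $A_t=a$, the observation $Y_t$ has density $p_0(\cdot|a)$ if $t<\nu$ and $p_m(\cdot|a)$ if $t\ge\nu$. The change point $\nu$ and the candidate $m\in\{1,\dots,M\}$ are unknown. We write $\mathbb P_{\nu,m}$ for the resulting law, and $\mathbb P_\infty$ when there is no change. We assume $p_m(\cdot|a)\ll p_0(\cdot|a)$ and put
$$\ell_m(a,y)=\frac{p_m(y|a)}{p_0(y|a)},\qquad d_m(a)=\mathbb E_{p_m(\cdot|a)}\log\ell_m,\qquad I_m=\max_a d_m(a).$$

The following assumptions involve a constant $B\ge1$ and are in force throughout.

**Assumption 1 (moments).** For all $m$ and $a$, we have $I_m\ge1/B$ and $\mathbb E_{p_m(\cdot|a)}(\log\ell_m)^2\le B\,d_m(a)<\infty$. In particular, $d_m(a)\le B$.

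**Assumption 2 (weak dependence).** For every $a$ and all measurable $f_1,\dots,f_M\ge0$,
$$\mathbb E_{p_0(\cdot|a)}\prod_m f_m(\ell_m)^{1/B}\le\prod_m\big(\mathbb E_{p_0(\cdot|a)}f_m(\ell_m)\big)^{1/B}.$$

By Jensen's inequality, Assumption 2 remains true when $B$ increases. It holds in the following cases.

1. *Independent likelihood ratios*, for any $B\ge1$. An example is the **site model**. There are $M$ independent streams, action $a$ reveals those in a set $S_a$, and candidate $m$ changes stream $m$. All streams have the same pre- and post-change densities, with divergence $I$.
2. *Local changes.* If the coordinates of the observation are independent under $p_0$ and each enters at most $B$ of the $\ell_m$, the assumption is Finner's inequality [19].
3. *Any fixed model*, with $B=M$, by Hölder's inequality.
4. *The rogue-node model of* [1], under the conditions of Proposition 3.

**Definition 1.** A *procedure* uses independent uniform variables $U_1,U_2,\dots$, shared by the sensors and the fusion center. At time $t$, the fusion center sends $Z_t\in\mathcal A\cup\{\emptyset\}$, a function of $(U^{1:t},Y^{1:t-1})$. We call $Z_t\ne\emptyset$ a *command*. The action $A_t$ is a function of $(U^{1:t},Z^{1:t})$. The alarm time $\tau\ge1$ is a stopping time of $\mathcal F_t=\sigma(U^{1:t},Y^{1:t})$.

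Let $\mathcal C[a,b]\in[0,C_{\max}]$ be the cost of using $b$ after $a$. Define $\mathrm{ARL}=\mathbb E_\infty\tau$ and
$$\mathrm{WADD}=\max_m\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,m}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
A finite WADD forces a finite ARL (Appendix B). The switching cost and the feedback rate are
$$\mathrm{AOSC}=\frac{\mathbb E_\infty\sum_{t\le\tau}\mathcal C[A_t,A'_{t+1}]}{\mathbb E_\infty\tau},\qquad \mathrm{FR}=\frac{\mathbb E_\infty\#\{t\le\tau:Z_t\ne\emptyset\}}{\mathbb E_\infty\tau}.$$
Here $A'_{t+1}=A_{t+1}$ for $t<\tau$, and $A'_{\tau+1}$ is an independent copy of $A_1$. These ratios are the long-run averages when the procedure is restarted after each false alarm.

In [1], the cost is averaged over a run that ignores alarms. For a fixed finite-window policy with one recurrence class, the two definitions differ by $O(1/\mathrm{ARL})$. For general policies the restart is needed. Without it, a policy could force an alarm at a remote fixed time and use cheap actions only afterwards.

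For $\gamma\ge1$ and $R\in[0,1]$, our problem is to find
$$\mathrm{WADD}^*=\inf\{\mathrm{WADD}:\ \mathrm{ARL}\ge\gamma,\ \mathrm{AOSC}\le\alpha,\ \mathrm{FR}\le R\}.\tag{1}$$
With $R=1$, every observation-dependent policy is allowed. With $R=0$, the policy is open-loop and may have an infinite window.

## III. The Minimax Delay

A *design* is a probability distribution $q$ on $\mathcal A^2$ whose two marginals are equal. We denote the marginal by $\bar q$. The cost of $q$ is $\sum_{a,b}q(a,b)\mathcal C[a,b]$, and its information rate for candidate $m$ is
$$J_m(q)=\sum_a\bar q(a)d_m(a).$$
Let $\alpha_0$ be the least cost of a design, and assume $\alpha>\alpha_0$. Let $\mathcal Q$ be the polytope of designs of cost at most $\alpha$, and put
$$J=\max_{q\in\mathcal Q}\min_mJ_m(q)\in(0,B].$$
This is the value of the open-loop linear program of [1] without its recurrence-class constraint. Let $q^*$ attain it. Finally, put
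$$r=\max(R,1/\gamma),\qquad L=\log(r\gamma),\qquad u_m=L/I_m.$$

**Definition 2.** $\Phi$ is the least $D\ge\max_mu_m$ such that
$$\min_{q\in\mathcal Q}\ \sum_{m=1}^M e^{-J_m(q)(D-u_m)}\le rD.\tag{2}$$

For fixed $D$, the left side is a convex program, so $\Phi$ can be found by bisection.

Condition (2) has a simple reading. Out of a delay $D$, a time $u_m$ is reserved for confirming candidate $m$ with its best action. In the remaining time, open-loop sampling collects $J_m(q)(D-u_m)$ nats of evidence. The left side of (2) bounds the expected number of candidates that reach their level by chance. The right side is the number of commands available to examine them.

The error terms involve
$$\rho=1+\frac{C_{\max}}{\alpha-\alpha_0},\qquad \lambda=\log\log\frac{16|\mathcal A|}{r}\ \ge1.$$

**Theorem 1.** For every $B\ge1$ and $\varepsilon\in(0,1)$, there is a constant $K=K(B,\varepsilon)$ with the following property. For every model satisfying Assumptions 1 and 2, every cost matrix, every $\alpha>\alpha_0$, every $R\in[0,1]$ and every $\gamma\ge K(1+\Phi)$,
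$$(1-\varepsilon)\Phi-\frac{K\lambda}{J}\ \le\ \mathrm{WADD}^*\ \le\ (1+\varepsilon)\Phi+\frac{K\rho}{J}.\tag{3}$$
Consequently, $\mathrm{WADD}^*\sim\Phi$ along any sequence of such problems with a common $B$ for which $J\Phi/(\rho+\lambda)\to\infty$ and $\gamma/\Phi\to\infty$.

*Proof:* See Appendix D. ∎

Both error terms are multiples of $1/J$, the time needed to give every candidate one more nat. The next lemma makes this precise.

**Lemma 1.** Let $0<\varepsilon<1/2$, $\Delta\ge0$ and $D_1\ge\max_mu_m$. Let $q,q'$ be designs with $q'\ge(1-2\varepsilon)q+\varepsilon q^*$ entrywise. If $D_2=D_1/(1-2\varepsilon)+\Delta/(\varepsilon J)$, then for all $m$,
$$J_m(q')(D_2-u_m)\ge J_m(q)(D_1-u_m)+\Delta.$$

*Proof:* We have $J_m(q')\ge(1-2\varepsilon)J_m(q)+\varepsilon J$. Moreover, $(1-2\varepsilon)(D_2-u_m)\ge D_1-u_m$ and $\varepsilon J(D_2-u_m)\ge\Delta$. ∎

## IV. A Lower Bound for All Sampling Policies

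Consider $n$ consecutive steps of any policy, conditionally on the earlier history. For $0\le m\le M$, let $\mathbb P_m$ be their law when all the observations are drawn from $p_m$. Number the steps $1,\dots,n$ and put
$$\Lambda_m(t)=\prod_{i\le t}\ell_m(A_i,Y_i),\qquad G_m(t)=\sum_{i\le t}d_m(A_i).$$
Let $T_1,\dots,T_M\le n$ be stopping times, let $w_m\ge0$ be weights, and let $W=\sum_mw_m$.

The first lemma controls the number of candidates that look suspicious by chance.

**Lemma 2.** Let $S=\sum_m\min\{1,w_m\Lambda_m(T_m)\}$. For $\theta>0$,
$$\mathbb E_0(1+\theta)^{S/B}\le e^{\theta W/B}.\tag{4}$$
For $\theta\in(0,1]$ and any event $E$ with $\mathbb P_0(E)=p$,
$$\mathbb E_0[S;E]\le(1+\theta)pW+\frac{2B}{\theta}\,p\log\frac1p.\tag{5}$$

*Proof:* See Appendix A. ∎

The second lemma limits how many candidates a sequence of commands can favor. Let $U$ and $Z$ denote the shared variables and the feedback symbols of the $n$ steps.

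**Lemma 3.** For each $m$, let $f_m\in[0,1]$ be a function of $(U,Z)$ whose value is known at time $T_m$. For $\theta\in(0,1]$,
$$\sum_mw_m\Big(\mathbb E_m\big[f_m;\,w_m\Lambda_m(T_m)\le1\big]-\mathbb E_0f_m-\theta\Big)^+\le\frac{2B}{\theta}H(Z),\tag{6}$$
where the entropy is taken under $\mathbb P_0$.

*Proof:* See Appendix A. ∎

Take $w_m=e^{-x}$, with $Me^{-x}$ much larger than $H(Z)$. The lemma then says that, for most $m$, the policy samples as if nothing had happened until $m$ has gathered about $x$ nats.

To turn this into a delay bound, associate with a procedure its pre-change pair frequencies
$$q(a,b)=\frac{\mathbb E_\infty\#\{t\le\tau:(A_t,A'_{t+1})=(a,b)\}}{\mathbb E_\infty\tau}.\tag{7}$$
Since $A'_{\tau+1}$ has the law of $A_1$, this is a design. Its cost is the AOSC of the procedure.

**Proposition 1.** For $\varepsilon\in(0,1/100]$, there is $K=K(B,\varepsilon)$ such that the following holds. Suppose a procedure has $\mathrm{ARL}\ge\gamma$, $\mathrm{FR}\le r$ and $\mathrm{WADD}\le D$, where $K\le D\le\gamma/K$. Let $q$ be given by (7), and put $D_1=(1+30\varepsilon)D$. Then $D_1\ge\max_mu_m$ and
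$$\sum_me^{-J_m(q)(D_1-u_m)}\le KrD\log\frac{16|\mathcal A|}{r}.\tag{8}$$

*Proof:* See Appendix B. ∎

## V. A Two-Stage Sampling Policy

The policy alternates between an open-loop search, which flags candidates, and sessions, which examine them. Two difficulties shape its design. Lorden's criterion includes histories in which many wrong candidates are about to be flagged. Also, the true change may imitate another candidate that is slower to confirm.

### A. Choice of Parameters

Fix $\varepsilon\in(0,1/100]$ and a large constant $K_1=K_1(B,\varepsilon)$. Let $q_\Phi$ attain the minimum in (2) at $D=\Phi$, and let $q_0$ be a design of cost $\alpha_0$. Put
$$\Delta=K_1\rho,\qquad D=\frac{\Phi}{1-2\varepsilon}+\frac{\Delta}{\varepsilon J},\qquad q=(1-2\varepsilon)q_\Phi+\varepsilon q^*+\varepsilon q_0.$$
The thresholds are $x_m=J_m(q)(D-u_m)$. By Lemma 1,
$$x_m\ge\Delta,\qquad W:=\sum_me^{-x_m}\le e^{-\Delta}r\Phi.\tag{9}$$
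The remaining parameters are
$$n=\lceil D/\varepsilon\rceil,\quad g=\lceil\varepsilon D\rceil,\quad\mu=\frac{\varepsilon}{4\rho},\quad n_0=\Big\lceil\frac{2B^2}{\varepsilon^4}\Big\rceil,\quad N_0=8Be^{3Bn_0},\quad\eta=\frac{\varepsilon^4}{n_0N_0}.$$

### B. Policy Design

*Search.* The search actions form a Markov chain on the support of $\bar q$, with transition probabilities
$$(1-\mu)\frac{q(a,b)}{\bar q(a)}+\mu\,\bar q(b).$$
A *round* starts at search steps $1,g+1,2g+1,\dots$ and lasts $n$ search steps. It *flags* candidate $m$ the first time that the product of $\ell_m$ over its search steps reaches $e^{x_m}$.

If $R<1/\gamma$, the alarm is raised at the first flag, and the procedure is open-loop.

If $R\ge1/\gamma$, the alarm is raised whenever one round has produced at least $\eta D$ flags. Otherwise, a search step that produces a flag is followed by a session, during which the search is paused.

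*Probes.* A *probe* of candidate $j$ uses a fixed action attaining $I_j$ for $n_0$ steps, and needs one command. It *passes* if the sum of $\log\ell_j$ over these steps is at least $(1-\varepsilon)n_0I_j$, and *fails* otherwise. Let $\mathcal N(j)$ be the set of candidates $m$ under which a probe of $j$ passes with probability greater than $1/2$.

*Sessions.* A session starts with evidence $V=0$. Each newly flagged candidate has credit $c_j=1$, and all others have credit $0$. The following steps are repeated.

1. If no candidate has $c_j\ge1$, end the session and resume the search.
2. Among the candidates with $c_j\ge1$, probe one with the largest $I_j$.
3. If the probe fails, subtract $1$ from $c_j$.
4. If it passes, add $(1-2\varepsilon)n_0I_j$ to $V$ and $\varepsilon$ to $c_j$. Also add $\varepsilon/|\mathcal N(j)|$ to $c_m$ for every $m\in\mathcal N(j)$.
5. If $V\ge L+2\varepsilon D$, raise the alarm.

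The limit on flags keeps the backlog small after every history. The shared credit ensures that a change which imitates $j$ soon becomes eligible for probing itself.

**Proposition 2.** If $K_1$ is large enough and $\gamma\ge\max(1,\Phi)$, the procedure satisfies the constraints in (1), and
$$\mathrm{WADD}\le(1+c_B\varepsilon)D,$$
where $c_B$ depends only on $B$. If $R\ge1/\gamma$, then also $\mathbb P_\infty(\tau\le t)\le t/\gamma$ for all $t\ge0$.

*Proof:* See Appendix C. ∎

## VI. Applications

### A. Fixed Models

**Corollary 1.** Fix a finite model with all $I_m>0$ and all $\mathbb E_{p_m(\cdot|a)}(\log\ell_m)^2<\infty$. Fix the cost matrix and $\alpha>\alpha_0$. If $\gamma\to\infty$ and $\log(1/r)/\log\gamma\to\zeta\in[0,1]$, then
$$\mathrm{WADD}^*\sim\log\gamma\cdot\min_{q\in\mathcal Q}\max_m\Big(\frac{\zeta}{J_m(q)}+\frac{1-\zeta}{I_m}\Big),$$
where the first term in the bracket is read as $0$ when $\zeta=0$.

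*Proof:* See Appendix E. ∎

For $R=1$, the delay is asymptotic to $(\log\gamma)/\min_mI_m$ for every $\alpha>\alpha_0$. For $R=0$, it is asymptotic to $(\log\gamma)/J$, so an infinite window gives no first-order gain over the infimum for window size one. The infinite-window example in [1] has $\alpha=\alpha_0$, which we exclude.

### B. Large Networks

Call a problem *balanced* if all $I_m$ equal some $I$ and $M^{-1}\sum_mJ_m(q)\le J$ for every $q\in\mathcal Q$.

**Corollary 2.** Consider a sequence of balanced problems that satisfy Assumptions 1 and 2 with a common $B$ and have $\alpha>\alpha_0$. Put
$$\Psi=\frac{\log(r\gamma)}{I}+\frac{\log(MJ/r)}{J}.$$
If $\log(MJ/r)/(\rho+\lambda)\to\infty$ and $\gamma/\Psi\to\infty$, then $\mathrm{WADD}^*\sim\Psi$.

*Proof:* See Appendix E. ∎

**Example 1.** Take the site model on a ring, with fixed densities. The actions are the empty set and all arcs of at most $k$ sites. As in [1], we charge for both activation and switching:
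$$\mathcal C[a,b]=\big(|S_b|+|S_a\triangle S_b|\big)/k.$$
Fix $\alpha\in(0,1]$. Every $q\in\mathcal Q$ has $\sum_mJ_m(q)\le\alpha kI$. Equality holds for the design supported on pairs $(a,a)$ that spreads mass $\alpha$ evenly over the arcs of length $k$ and puts the rest on the empty set. So the problem is balanced, with $J=\alpha kI/M$ and $\rho\le1+3/\alpha$.

If $M\to\infty$, $\log k/\log\log M\to\infty$ and $\gamma\ge M^2$, then for any sequence of feedback rates,
$$\mathrm{WADD}^*\sim\frac1I\Big(\log(r\gamma)+\frac{M}{\alpha k}\log\frac kr\Big).$$
The choice $k=\sqrt M$ and $\gamma=M^2$ gives the figures in the introduction.

**Example 2.** The first stage in [1] uses the max–min design $q^*$, whose frequencies can be far from optimal. Take a site model with $k+1$ disjoint actions. One contains $\lceil e^k\rceil$ sites, and the others are single sites. Let the costs be zero, $R=1$ and $\gamma=k^3$.

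Spending half the time on the large action and spreading the rest evenly gives $\Phi=O(k)$. Hence $\mathrm{WADD}^*=O(k)$ by Theorem 1. The design $q^*$ gives the large action frequency $1/(k+1)$. By (8), every procedure that gives it frequency at most $2/k$ has delay at least a constant times $k^2$.

### C. Graph Signals

In the rogue-node model of [1], the pre-change signal $X$ is centered Gaussian with covariance $\Sigma$. Candidate $m$ replaces $X_m$ by an independent variable with the same law, and action $a$ reveals the nodes in $S_a$. For $m\in S_a$, define the pre-change variance ratio
$$v_{m,a}=\operatorname{Var}(X_m)\big/\operatorname{Var}(X_m\mid X_{S_a\setminus\{m\}}).$$

**Proposition 3.** Suppose that $\Sigma$ has condition number at most $\kappa$, that each $v_{m,a}$ is either $1$ or at least $1+1/\kappa$, and that every node has $v_{m,a}>1$ for some action. Then Assumptions 1 and 2 hold with $B$ depending only on $\kappa$.

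*Proof:* See Appendix E. ∎

In [1], $\Sigma$ is the pseudo-inverse of the graph Laplacian plus a multiple of the identity. Its condition number is bounded when this multiple and the spectral gap are bounded below.

### D. Scarce Switching and the Error Terms

When $\rho$ is large, Theorem 1 can still determine the order of the delay.

**Corollary 3.** Consider a site model satisfying Assumption 1, whose sets $S_a$ have fractional covering number $\chi\ge2$. Let $\mathcal C[a,b]=\mathbf 1_{\{a\ne b\}}$ and $R=1$. There is $K=K(B)$ such that, if $0<\alpha\le1/\lambda$ and $\gamma\ge K(\Phi+\chi/\alpha)$, then
$$K^{-1}(\Phi+\chi/\alpha)\le\mathrm{WADD}^*\le K(\Phi+\chi/\alpha).$$

*Proof:* See Appendix E. ∎

*The term $\rho/J$ is needed.* Fix a model as in Corollary 3, and let $\alpha\to0$ with $\gamma=\alpha^{-2}$. Then $\Phi=O(\log(1/\alpha))$, while $\mathrm{WADD}^*$ has the order of $\rho/J$.

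*The term $\lambda/J$ is needed.* Take $M=k2^k$ sites, all $k$-subsets as actions, zero costs, $R=1$ and $\gamma=M^2$. Then $J=I2^{-k}$ and $\lambda\sim2\log k$. The computation of $\Phi$ in the proof of Corollary 2 gives $\Phi\sim2^k(\log k)/I$.

Now split the sites into $k$ equal groups. In each group, run an independent copy of the procedure of Section V, with single-site actions and ARL target $4k\gamma$, and stop at the first alarm. Proposition 2 gives $\mathbb P_\infty(\tau\le2\gamma)\le1/2$, so the ARL is at least $\gamma$. Within a group, (2) holds at $D=2^k+\log(4k\gamma)/I$. The delay is therefore $O(2^k)=o(\Phi)$, and $\Phi-\mathrm{WADD}^*$ has the order of $\lambda/J$.

*Assumption 2 is needed.* With one action and $M$ candidates that produce the same observation law, the delay does not depend on $M$, but $\Phi$ grows like $(\log M)/I$.

## VII. Conclusion and Future Work

Under Assumptions 1 and 2, condition (2) describes the minimax delay for open-loop policies, observation-dependent policies and all feedback rates in between, up to the errors in (3). Whenever these errors are negligible, an open-loop search followed by confirmation is first-order optimal. This supports the architecture proposed in [1], although the search design and thresholds must be chosen differently. We have not analyzed the particular two-threshold algorithm of [1].

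The constant $K$ is large and has not been optimized. The theorem does not give the leading constant when $\Phi=O((\rho+\lambda)/J)$, which includes very small switching budgets and searches over many single streams. The boundary case $\alpha=\alpha_0$ and large families of strongly dependent candidates are also not covered.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Let $Q_m(t)=1+\theta w_m\Lambda_m(t\wedge T_m)$. Given the past and $A_t$, this is a nonnegative function of $\ell_m(A_t,Y_t)$ with $\mathbb P_0$-mean $Q_m(t-1)$. By Assumption 2, $\prod_mQ_m(t)^{1/B}$ is a supermartingale. Its initial value is at most $e^{\theta W/B}$. Since $1+\theta z\ge(1+\theta)^{\min(1,z)}$ for $z\ge0$, we obtain (4).

Jensen's inequality on $E$ gives $p\,(1+\theta)^{\mathbb E_0[S|E]/B}\le e^{\theta W/B}$. Take logarithms and use $\log(1+\theta)\ge\theta/(1+\theta)\ge\theta/2$ to obtain (5). ∎

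*Lemma 3.* Discard the candidates whose term in (6) is zero. It then suffices to prove (6) without the positive part. A change of measure at time $T_m$ gives
$$w_m\mathbb E_m[f_m;\,w_m\Lambda_m(T_m)\le1]\le\mathbb E_0\min\{1,f_mw_m\Lambda_m(T_m)\}.$$
Condition on $U$. This fixes a deterministic policy, to which Lemma 2 applies. On the event $\{Z=z\}$, each $f_m$ equals a constant $f_m(z)$. Apply (5) to this event with weights $f_m(z)w_m$, sum over $z$, and average over $U$. The result is
$$\sum_m\mathbb E_0\min\{1,f_mw_m\Lambda_m(T_m)\}\le(1+\theta)\sum_mw_m\mathbb E_0f_m+\frac{2B}{\theta}H(Z|U).$$
The claim follows from $f_m\le1$ and $H(Z|U)\le H(Z)$. ∎

## Appendix B: Proof of Proposition 1

Here $K$ denotes constants that depend only on $B$ and $\varepsilon$. Put
$$n=\lceil D/\varepsilon\rceil,\quad g=\lceil\varepsilon D\rceil,\quad\theta=\varepsilon^2,\quad\Gamma=\mathbb E_\infty\tau,\quad J_m=J_m(q).$$
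Since $D$ is large, $\varepsilon D\ge1$, $n\le2D/\varepsilon$ and $g\le2\varepsilon D$. We may assume that no command is sent after $\tau$.

For $s\in\{0,g,2g,\dots\}$ and a history in $\{\tau>s\}$, call the steps $s+1,\dots,s+n$ a *block*. We use the notation of Section IV, with $\mathbb P_0$ and $\mathbb P_m$ the conditional versions of $\mathbb P_\infty$ and $\mathbb P_{s+1,m}$. Let $\sigma=\tau-s$ and $p=\mathbb P_0(\sigma\le n)$. Let $N$ be the $\mathbb P_0$-mean number of commands in the block.

For almost every history, $\mathbb E_m\sigma\le D$, and so $\mathbb P_m(\sigma>n)\le\varepsilon$. The data-processing inequality at time $\sigma\wedge n$ gives
$$I_mD\ge\mathbb E_mG_m(\sigma\wedge n)\ge(1-\varepsilon)\log(1/p)-\log2.\tag{10}$$
Thus $p$ is bounded below uniformly over blocks, which shows that $\Gamma<\infty$.

For a quantity $X$ attached to blocks, let $\langle X\rangle=\Gamma^{-1}\mathbb E_\infty\sum_{s<\tau}X_s$, where $s$ runs over the multiples of $g$. Each time step lies in at most $3/\varepsilon^2$ blocks. Hence
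$$\frac1g\le\langle1\rangle\le\frac2g,\qquad\langle p\rangle\le\frac{3}{\varepsilon^2\gamma},\qquad\langle N\rangle\le\frac{3r}{\varepsilon^2}.\tag{11}$$

**Step 1: the oracle bound.** This step is the classical argument [3], [5]. By (11), blocks with $p\le6D/(\varepsilon\gamma)$ occur with positive probability. Then (10) gives
$$I_mD\ge(1-\varepsilon)\log\gamma-\log(12D/\varepsilon).$$
For large $D$, the last logarithm is at most $\varepsilon D/B\le\varepsilon I_mD$. Since $L\le\log\gamma$, we get $u_m\le(1+3\varepsilon)D$. This proves the first assertion.

**Step 2: one block.** Define
$$h_m=(1+17\varepsilon)D-u_m\in(0,2D],\qquad x_m=1+\frac{J_mh_m}{1-4\varepsilon}.$$
Under $\mathbb P_m$, the process $\log\Lambda_m-G_m$ is a martingale whose predictable quadratic variation is at most $BG_m$. By Chebyshev's inequality, there is $c=c(B,\varepsilon)$ such that, for every $x\ge0$ and every stopping time $T\le n$ with $G_m(T)\le x+B$,
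$$\mathbb P_m\big(\log\Lambda_m(T)>(1+\varepsilon)x+c\big)\le\frac{B(x+B)}{(\varepsilon x+c-B)^2}\le\theta.\tag{12}$$
Put $w_m=e^{-(1+\varepsilon)x_m-c}$, $W=\sum_mw_m$ and $T_m=n\wedge\inf\{t:G_m(t)\ge x_m\}$.

The time $T_m$ depends only on the actions, so it is a function of $(U,Z)$. Apply Lemma 3 with $f_m=1-T_m/n$, and let $\delta_m$ be the positive part in (6). Together with (12), this gives
$$\mathbb E_0T_m\le\mathbb E_mT_m+n(\delta_m+2\theta),\qquad\sum_mw_m\delta_m\le\frac{2B}{\theta}H(Z).\tag{13}$$

Next we bound the probability of an early alarm. Let $L'=(1-2\varepsilon)L$, and put
$$E_m=\{\sigma\le n,\ G_m(\sigma)<x_m+L'\},\qquad\beta_m=(\mathbb P_m(E_m)-\theta)^+.$$
The event $E_m$ is decided at the time $T'_m=\sigma\wedge n\wedge\inf\{t:G_m(t)\ge x_m+L'\}$. Let $w'_m=w_me^{-(1-\varepsilon)L}$. Since $(1+\varepsilon)L'\le(1-\varepsilon)L$, (12) gives $\mathbb P_m(w'_m\Lambda_m(T'_m)>1)\le\theta$. By a change of measure,
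$$w'_m\beta_m\le\mathbb E_0\big[\min\{1,w'_m\Lambda_m(T'_m)\};\,\sigma\le n\big].$$
Sum over $m$ and apply (5) with parameter $1$:
$$\sum_mw_m\beta_m\le2pW+2Be^{(1-\varepsilon)L}\,p\log(1/p).\tag{14}$$

On $\{\sigma\le n\}\setminus E_m$, we have $T_m\le\sigma$ and $G_m(\sigma)-G_m(T_m)\ge L'-I_m$. On this event, therefore, $\sigma-T_m\ge(1-2\varepsilon)u_m-1$. Also, $\sigma-T_m\ge0$ on $\{\sigma>n\}$, and $\sigma-T_m\ge-n$ always. As $u_m\le2D\le n$,
$$\sigma-T_m\ge(1-2\varepsilon)u_m-1-2D\,\mathbf 1_{\{\sigma>n\}}-2n\,\mathbf 1_{E_m}.$$
Taking expectations gives $\mathbb E_mT_m\le D-u_m+7\varepsilon D+2n(\beta_m+\theta)$. Combine this with (13), $4n\theta\le8\varepsilon D$ and $g\le2\varepsilon D$ to get
$$\mathbb E_0T_m+g\le h_m+n(\delta_m+2\beta_m).\tag{15}$$

**Step 3: successive blocks.** Fix $m$ and work under $\mathbb P_\infty$. Let $s_0=0$. If $s_i<\tau$, let $T^{(i)}$ be the value of $T_m$ in the block at $s_i$, and let $s_{i+1}$ be the least multiple of $g$ that is at least $s_i+T^{(i)}$. These are stopping times.

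Let $Q$ be the number of indices with $s_i<\tau$. Then $\tau\le\sum_{i<Q}(T^{(i)}+g)$, so (15) gives
$$1\le h_m\,\mathbb E_\infty Q/\Gamma+n\langle\delta_m+2\beta_m\rangle.$$
The intervals $(s_i,s_i+T^{(i)}]$ with $i\le Q-2$ are disjoint and lie before $\tau$. Each has length $n$ or carries information at least $x_m$. Hence
$$Q\le1+\frac\tau n+\frac1{x_m}\sum_{t\le\tau}d_m(A_t).$$
By (7), the last sum has mean $J_m\Gamma$. If $\gamma\ge2D/\varepsilon$, it follows that $h_m\mathbb E_\infty Q/\Gamma\le\varepsilon+2\varepsilon+(1-4\varepsilon)$. We conclude that
$$n\langle\delta_m+2\beta_m\rangle\ge\varepsilon\quad\text{for every }m.\tag{16}$$

**Step 4: summing over candidates.** Multiply (16) by $w_m$, sum, and use (13) and (14):
$$\varepsilon W\le4n\langle p\rangle W+\frac{2Bn}{\theta}\langle H(Z)\rangle+4Bn\,e^{(1-\varepsilon)L}\langle p\log(1/p)\rangle.$$
By (11), the first term is at most $\varepsilon W/2$ when $\gamma\ge48D/\varepsilon^4$.

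For the second term, compare $Z$ with independent symbols that equal $\emptyset$ with probability $1-r/2$ and are otherwise uniform on $\mathcal A$. Entropy is at most cross-entropy, so $H(Z)\le nr+N\log(2|\mathcal A|/r)$. By (11),
$$\langle H(Z)\rangle\le Kr\log(16|\mathcal A|/r).$$

For the third term, use $p\log(1/p)\le p\log\gamma+1/\gamma$, together with (11) and $e^L=r\gamma$:
$$e^{(1-\varepsilon)L}\langle p\log(1/p)\rangle\le Kr\,e^{-\varepsilon L}\big(1+L+\log(1/r)\big)\le Kr\log(16|\mathcal A|/r).$$

Therefore $W\le KrD\log(16|\mathcal A|/r)$. Finally,
$$\frac{1+\varepsilon}{1-4\varepsilon}\,h_m\le h_m+12\varepsilon D\le D_1-u_m,$$
so $w_m\ge e^{-c-2}e^{-J_m(D_1-u_m)}$. This proves (8). ∎

## Appendix C: Proof of Proposition 2

In this appendix, the constants in $O(\cdot)$ depend only on $B$. We have $D\ge\Delta/B=K_1\rho/B$. So by choosing $K_1$, we may take both $\Delta$ and $D$ larger than any given function of $B$ and $\varepsilon$. Also, $u_m\le\Phi\le D$, and hence $L\le BD$.

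### A. Preliminary Facts

*The search chain.* Let $a_0,a_1,\dots$ be the search chain, started at any state. Let $f:\mathcal A^2\to[0,F]$ have stationary mean $\bar f$. For every integrable stopping time $T$,
$$\Big|\mathbb E\sum_{i=1}^Tf(a_{i-1},a_i)-\bar f\,\mathbb ET\Big|\le F/\mu.\tag{17}$$
Indeed, two copies of the chain can be coupled with probability $\mu$ at each step. So the function $\varphi(a)=\sum_{i\ge1}\big(\mathbb E[f(a_{i-1},a_i)\mid a_0=a]-\bar f\big)$ has oscillation at most $F/\mu$. Now apply optional stopping to the martingale $\sum_{i\le t}(f(a_{i-1},a_i)-\bar f)+\varphi(a_t)$. The filtration may include everything observed before the next search step.

*Probes.* By Markov's inequality, a probe of $j$ passes under $p_0$ with probability at most $e^{-(1-\varepsilon)n_0I_j}\le1/16$. By Chebyshev's inequality, it fails under $p_j$ with probability at most $B^2/(\varepsilon^2n_0)\le\varepsilon^2/2$. In particular, $j\in\mathcal N(j)$.

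We also have $|\mathcal N(j)|\le N_0$. To see this, apply (5) with parameter $1$ to the event that the probe passes. Use $T_m=n_0$, with weights $e^{-3Bn_0}$ on $\mathcal N(j)$ and zero elsewhere, and let $W'$ be their sum. Chebyshev's inequality gives $\mathbb P_m(\log\Lambda_m(n_0)>3Bn_0)\le1/4$. By a change of measure, the left side of (5) is at least $W'/4$. The right side is at most $W'/8+B$. Thus $W'\le8B$, as required.

*Sessions.* At most $3/\varepsilon^2$ rounds run at once, so a session starts with total credit at most $3\eta D/\varepsilon^2\le\varepsilon D$. Each pass adds at least $(1-2\varepsilon)n_0/B$ to $V$, so a session has $O(D/n_0)$ passes. A pass adds $2\varepsilon$ to the total credit, and a failure removes $1$. Hence sessions have bounded length, and at all times
$$n_0\sum_jc_j=O(\varepsilon D).\tag{18}$$

### B. Detection Delay

Fix $\nu$, $m$ and a history with $\tau\ge\nu$. All expectations below are conditional on this history, under $\mathbb P_{\nu,m}$. If a probe is in progress at the change, we start counting after it ends. This costs at most $n_0$ steps.

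*Time to a flag.* Consider a round that starts after the change. Let $T$ be the number of search steps it needs to flag $m$, ignoring its expiry and any alarm. For finite $t$, let $y$ be the mean of its log-likelihood ratio at $T\wedge t$. This is also the mean information collected by then.

By Assumption 1, the squared increments up to $T\wedge t$ have expected sum at most $By$. So the last increment has mean at most $\sqrt{By}$, and
$$y\le x_m+\sqrt{By}\le x_m+\varepsilon y+B/(4\varepsilon).$$
By (17), $y\ge J_m(q)\,\mathbb E(T\wedge t)-4B\rho/\varepsilon$. Since $x_m\ge K_1\rho$, letting $t\to\infty$ gives
$$\mathbb ET\le(1+2\varepsilon)\,x_m/J_m(q)=(1+2\varepsilon)(D-u_m).$$
By Markov's inequality, the round expires before flagging $m$ with probability at most $2\varepsilon$. A new round always starts within $g$ search steps. From any moment after the change, the mean number of search steps until $m$ is flagged or the alarm is raised is therefore at most
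$$\frac{g+(1+2\varepsilon)(D-u_m)}{1-2\varepsilon}\le D-u_m+7\varepsilon D.\tag{19}$$
This proves the delay bound when $R<1/\gamma$. Assume for the rest of this subsection that $R\ge1/\gamma$.

*Attempts.* An *attempt* is a maximal run of consecutive probes in one session, each of which starts with $c_m\ge1$. An attempt can end without an alarm only if, among its probes of $m$, the failures at some point exceed $\varepsilon$ times the passes. The fraction of failures then exceeds $\varepsilon/2$.

These probes fail independently, each with the same probability, which is at most $\varepsilon^2/2$. By the maximal inequality for averages of nonnegative i.i.d. variables, an attempt ends without an alarm with conditional probability at most $\varepsilon$. The mean number of attempts is thus at most $1/(1-\varepsilon)$.

Every flag of $m$ raises the alarm or starts an attempt. By (19), the number $T_{\rm s}$ of search steps after the change satisfies
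$$\mathbb ET_{\rm s}\le\frac{D-u_m+7\varepsilon D}{1-\varepsilon}\le D-u_m+9\varepsilon D.\tag{20}$$
Consequently, the mean number of rounds that run after the change is at most $4/\varepsilon^2$. The mean number of flags that enter sessions after the change is then at most $4\eta D/\varepsilon^2$.

*Counting probes.* Let $F$ be the number of failed probes. Divide the passes into three classes, of sizes $P_1$, $P_2$ and $P_3$. All four counts have finite means, by (20) and the bounded length of sessions.

1. *Passes within attempts.* These are probes of candidates with $I_j\ge I_m$, so each adds at least $(1-2\varepsilon)n_0I_m$ to $V$. Hence
$$n_0\mathbb EP_1\le\frac1{1-\varepsilon}\Big(\frac{L+2\varepsilon D}{(1-2\varepsilon)I_m}+n_0\Big)\le u_m+O(\varepsilon D).$$

2. *Passes outside attempts, of candidates $j$ with $m\in\mathcal N(j)$.* Each raises $c_m$ by at least $\varepsilon/N_0$, and $c_m$ does not fall during a session outside attempts. So each stretch of a session outside attempts contains at most $2N_0/\varepsilon$ of them. The number of stretches is at most the number of sessions plus the number of attempts. Hence
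$$n_0\mathbb EP_2\le\frac{2n_0N_0}{\varepsilon}\Big(3+\frac{4\eta D}{\varepsilon^2}\Big)=O(\varepsilon D).$$

3. *The remaining passes.* They come from probes that pass with conditional probability at most $1/2$. Hence $\mathbb EP_3\le\mathbb EF$.

Each failure uses one unit of credit. Credit comes from the balance at the start of the count, from flags, and from passes. By (18) and the bound on flags,
$$n_0\mathbb EF\le O(\varepsilon D)+2\varepsilon n_0\,\mathbb E(P_1+P_2+P_3).$$
With the three bounds above, this gives $n_0\mathbb EF=O(\varepsilon D)$. The mean delay is therefore at most
$$n_0+\mathbb ET_{\rm s}+n_0\mathbb E(P_1+P_2+P_3+F)\le D+O(\varepsilon D).$$
In particular, $\Gamma=\mathbb E_\infty\tau$ is finite, by (10).

### C. False Alarms

We now work under $\mathbb P_\infty$. The mean number of rounds started is at most $1+\Gamma/g$. By Ville's inequality, each round produces at most $W$ flags in conditional expectation.

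If $R<1/\gamma$, then $1\le W(1+\Gamma/g)$, and (9) gives $W\le e^{-\Delta}\Phi/\gamma\le1/2$. Hence
$$\Gamma\ge g/(2W)\ge\varepsilon e^{\Delta}\gamma/2\ge\gamma\Delta^2.$$

Now let $R\ge1/\gamma$. Apply (4) to the search steps of a round, with $w_m=e^{-x_m}$, $T_m$ the flag times truncated at $n$, and $1+\theta=\eta D/W$. The round produces $\eta D$ or more flags with probability at most
$$\Big(\frac{eW}{\eta D}\Big)^{\eta D/B}\le\Big(\frac{e^{1-\Delta}r}{\eta}\Big)^{\eta D/B}\le re^{-(B+1)D}\le\frac{e^{-D}}{\gamma}.$$
Here we used $\eta D\ge B$, the size of $\Delta$, and $L\le BD$.

Within a session, the quantity $2^{\sum_jc_j}e^V$ is a supermartingale from probe to probe. Indeed, a probe of $j$ multiplies it by a factor whose mean is at most $\frac12+2e^{-\varepsilon n_0I_j}\le1$. It starts below $e^{\varepsilon D}$, so a session raises the alarm with probability at most $e^{-\varepsilon D}/(r\gamma)$.

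Every session is started by a flag, and $W\le rD$. So each round contributes at most $2De^{-\varepsilon D}/\gamma\le1/\gamma$ to the probability of an alarm. This proves $\mathbb P_\infty(\tau\le t)\le t/\gamma$. It also gives
$$1\le(1+\Gamma/g)\,2De^{-\varepsilon D}/\gamma.$$
Since $D\ge\Delta/B$ is large, we again have $\Gamma\ge\gamma\Delta^2\ge\gamma$.

### D. Feedback Rate and Switching Cost

If $R<1/\gamma$, there are no probes and no commands. Otherwise, under $\mathbb P_\infty$, passes are no more numerous than failures in expectation. The number of failures is at most the number of flags plus $2\varepsilon$ times the number of passes. So the mean number of probes is at most
$$3W(1+\Gamma/g)\le6e^{-\Delta}r\Gamma/\varepsilon.$$
Each probe needs one command, so $\mathrm{FR}\le r=R$.

Put $\alpha'=\alpha-\alpha_0$, so that $C_{\max}\le\rho\alpha'$. The stationary cost of the search chain is at most
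$$\alpha-\varepsilon\alpha'+\mu C_{\max}\le\alpha-\tfrac34\varepsilon\alpha'.$$
A pair of consecutive actions is a transition of this chain unless it involves a probe or the restart. Each probe is involved in at most $n_0+1$ pairs. By (17),
$$\mathrm{AOSC}\le\alpha-\tfrac34\varepsilon\alpha'+\rho\alpha'\Big(\frac{1+4\rho/\varepsilon}{\Gamma}+\frac{6(n_0+1)e^{-\Delta}}{\varepsilon}\Big).$$
Since $\Delta=K_1\rho$ and $\Gamma\ge\Delta^2$, the right side is at most $\alpha$ for large $K_1$. ∎

## Appendix D: Proof of Theorem 1

We apply Propositions 1 and 2 with an accuracy $\varepsilon'$ that is small in terms of $B$ and $\varepsilon$. The upper bound follows at once from Proposition 2 and the definition of $D$ in Section V.

For the lower bound, take a procedure that satisfies the constraints in (1). We may assume $\mathrm{WADD}<\Phi$. Let $K_0\ge1$ be the constant of Proposition 1, and put $D=\max(\mathrm{WADD},K_0)$. The condition $\gamma\ge K(1+\Phi)$ ensures $D\le\gamma/K_0$ if $K\ge K_0^2$. Thus (8) holds for the design $q\in\mathcal Q$ of the procedure.

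Apply Lemma 1 with $q'=(1-2\varepsilon')q+2\varepsilon'q^*$ and $\Delta=\log K_0+\lambda$. The sum in (2) at $(q',D_2)$ is then at most $rD\le rD_2$. Hence
$$\Phi\le\frac{1+30\varepsilon'}{1-2\varepsilon'}\,(\mathrm{WADD}+K_0)+\frac{\log K_0+\lambda}{\varepsilon'J}.$$
Since $\lambda\ge1$ and $J\le B$, the lower bound in (3) follows.

For the last assertion, note that $\Phi\ge J\Phi/B\to\infty$. So for each fixed $\varepsilon$, (3) eventually applies, and both error terms are $o(\Phi)$. ∎

## Appendix E: Proofs for Section VI

*Corollary 1.* Assumptions 1 and 2 hold with a fixed $B\ge M$. If all $J_m(q)>0$, condition (2) holds at
$$D=1+\max_m\big(u_m+\log(M/r)/J_m(q)\big).$$
This gives the upper asymptotic bound on $\Phi$ and shows that $\Phi=O(\log\gamma)$.

Conversely, $\Phi\ge\max_mu_m$, which suffices when $\zeta=0$. For $\zeta>0$, each term in (2) is at most $r\Phi$. Hence $J_m(q_\Phi)(\Phi-u_m)\ge(\zeta-o(1))\log\gamma$ for every $m$, which gives the matching lower bound. The error terms in (3) are $O(\log\log\gamma)$. ∎

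*Corollary 2.* Let $u=L/I$. For $D\ge u$, the left side of (2) equals $Me^{-J(D-u)}$. It is at least this by Jensen's inequality and balance, and at most this by the choice $q=q^*$.

So $J\Phi$ is the least $y\ge Ju$ with $y+\log y\ge J\Psi$. If $\log(MJ/r)\to\infty$, then $J\Psi\to\infty$ and $y=J\Psi$ is eventually admissible. Hence $\Phi\sim\Psi$, and Theorem 1 applies. ∎

*Proposition 3.* Fix an action $a$ and write $S=S_a$. We have $\ell_m=1$ unless $m\in S$ and $v=v_{m,a}>1$, in which case $v\in[1+1/\kappa,\kappa]$.

For such $m$, let $\hat X_m$ and $\xi_m$ be the variables $X_m$ and $X_m-\mathbb E_{p_0}[X_m|X_{S\setminus\{m\}}]$, scaled to unit variance under $p_0$. Then
$$\ell_m=v^{-1/2}\exp\big((\xi_m^2-\hat X_m^2)/2\big),\qquad d_m(a)=v-1-\tfrac12\log v>0.$$
The second moment of $\log\ell_m$ under $p_m$ is a continuous function of $v$ alone. Assumption 1 follows by compactness.

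For Assumption 2, we use the following theorem of Chen, Dafnis and Paouris [20, Theorem 1]. Let $V_1,\dots,V_k$ be jointly centered Gaussian vectors with joint covariance $T=(T_{ij})$. If $T\preceq B\operatorname{diag}(T_{11},\dots,T_{kk})$, then $\mathbb E\prod_if_i(V_i)\le\prod_i(\mathbb Ef_i(V_i)^B)^{1/B}$ for all measurable $f_i\ge0$.

Take $V_m=(\hat X_m,\xi_m)$. The variable $\xi_m$ is a multiple of $(\Sigma_S^{-1}X_S)_m$. So the covariance matrices of the families $(\hat X_m)$ and $(\xi_m)$ both have norm at most $\kappa$, and $T$ has norm at most $2\kappa$. The correlation of $\hat X_m$ and $\xi_m$ is $v^{-1/2}$, so each diagonal block has least eigenvalue at least $1-(1+1/\kappa)^{-1/2}$. The theorem therefore applies with $B$ depending only on $\kappa$. ∎

*Corollary 3.* Designs supported on pairs $(a,a)$ have zero cost, so $J=I/\chi$. Also, $\rho\le2/\alpha$ and $\lambda\le1/\alpha$. By (3) with $\varepsilon=1/2$, it suffices to show that every feasible procedure has $\mathrm{WADD}\ge\chi/(8\alpha)$.

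By linear programming duality, there are weights $y_m\ge0$ of total $\chi$ with $\sum_{m\in S_a}y_m\le1$ for every $a$. Call a maximal interval in $[1,\tau]$ during which site $m$ is not observed a *gap* of weight $y_m$.

Suppose a gap starts at time $t$. The laws $\mathbb P_{t+1,m}$ and $\mathbb P_\infty$ agree until $m$ is next observed. So under $\mathbb P_\infty$, the gap has conditional mean length at most $1+\mathrm{WADD}$.

At each time, the unobserved sites have weight at least $\chi-1$. The gaps that start at time $1$ have total weight at most $\chi$, and each switch starts gaps of total weight at most $1$. With $\Gamma=\mathbb E_\infty\tau$, we obtain
$$(\chi-1)\Gamma\le(1+\mathrm{WADD})(\chi+\alpha\Gamma).$$
Since $\Gamma\ge\chi/\alpha$, $\chi\ge2$ and $\mathrm{WADD}\ge1$, this gives $\mathrm{WADD}\ge\chi/(8\alpha)$. ∎
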